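# One Neuron per State: The Cost of Injecting Time-Warping Automata into Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-warping automaton prescribes which state follows which, and leaves the duration of each transition to be learned. Frasconi, Gori and Soda inject such automata into recurrent networks by linear constraints on the weights, using one coding neuron per state. With fixed weights and boolean inputs, logarithmically many coding neurons suffice. We show that this saving is incompatible with rule-preserving learning. For every automaton with $n$ reachable states, a network on which lower and upper bounds on the durations can be imposed by nested convex constraints needs $n-1$ coding neurons, and $n-1$ suffice. The lower bound holds for all continuous architectures, at unlimited precision. The same obstruction affects networks with frozen weights when input symbols may be weak or brief. For these we determine the worst-case dimension exactly, and prove nearly linear bounds for almost all automata that are insensitive to symbol repetition. Finally, if the upper bounds on the durations are waived on an arbitrarily small part of the feasible region, $2\lceil\log_2 n\rceil+1$ coding neurons suffice.

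## I Introduction

A network that starts with some knowledge of its task has less to learn, and it is natural to ask that training leave this knowledge intact. Frasconi, Gori and Soda [7] proposed to obtain such a guarantee by translating the rules of an automaton into linear constraints on the weights. Their motivation was speech, where the order of the phonemes in a word is known but their durations are not. The automaton may therefore linger before each transition. Learning moves the weights inside the feasible region, and so decides how long it lingers.

The network of [7] devotes one coding neuron to each of the $n$ states. For a large lexicon this is expensive, and one would like to use a distributed code instead. What is known about fixed networks suggests that this should be possible: a state can be written with $\lceil\log_2 n\rceil$ bits, and $O(\sqrt n)$ neurons can update it [9],[10].

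In this paper we show that no shorter code works, apart from the omission of a single neuron. A convex region that contains a fast and a slow version of a transition also contains weights for which the transition is borderline. When several transitions are borderline together, the network must interpolate among several legal states without ever representing an illegal one. In fewer than $n-1$ dimensions, two such interpolations among disjoint sets of states must meet.

The results are the following.

1. For **every** automaton with $n$ reachable states, an injection with learnable durations needs exactly $n-1$ coding neurons (Theorems 1 and 2). For a fixed alphabet the whole network has $\Theta(n)$ neurons.
2. This cost comes from the obligation to meet deadlines for all feasible weights. A network with $O(\log n)$ coding neurons and $O(\sqrt n)$ neurons in all can avoid illegal transitions everywhere in the feasible region, and meet the deadlines on all but a small part of it (Theorem 3).
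3. With frozen weights, weak or brief symbols have the same effect as borderline weights. The worst-case dimension is again $n-1$. It is $2s-1$ if at most $s$ states are possible at a time and $n>2s$ (Theorem 4). Random automata over five symbols need nearly linear dimension (Theorem 5).
4. The bounds for weak symbols persist when the network only accepts or rejects. A three-symbol language handled by $O(\log n)$ threshold neurons needs $\Omega(n)$ continuous ones (Theorem 6).

Section II reviews earlier work. Sections III and IV define the automata and the networks. Section V gives the main lower bound, and section VI gives two network generation algorithms. Section VII deals with corrupted inputs, section VIII presents two examples, and section IX concludes. The proofs are in the Appendix.

## II Related work

The question of how many neurons an automaton requires goes back to Minsky [14]. Alon, Dewdney and Ott [1] gave sublinear constructions with threshold neurons. Horne and Hush [9] and Indyk [10] reached $O(\sqrt n)$ for binary inputs, with matching lower bounds in their models. Omlin and Giles [15] showed how to encode automata stably in sigmoidal networks. With unlimited precision and time, a network of fixed size is Turing universal [17]. Svete and Cotterell [18] obtain a linear lower bound for threshold networks that must reproduce the output probabilities of a probabilistic automaton. All these results concern one weight vector and discrete inputs.

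Borderline signals have long been studied in circuit design. Marino [12] showed that a continuous device cannot always resolve them in bounded time. Friedrichs, Függer and Lenzen [8] ask instead that the uncertainty be contained, and Bund, Lenzen and Medina [4] construct hazard-free circuits for finite transducers. Our requirement on corrupted inputs is an analog version of theirs. Their model is three-valued logic, whereas we allow arbitrary continuous maps.

The use of the Borsuk–Ulam theorem to bound the dimension of a continuous encoder is classical [6]. It has been applied to set networks [19], and it or invariance of domain has been applied to recurrent memories [11],[16]. In those works the quantity to be recovered varies over a continuum. Here it takes $n$ values, and $\lceil\log_2 n\rceil$ bits would solve the problem if a discontinuity were allowed.

The topology we use is known. Lemma 1 is the standard argument for the topological Radon theorem [2], combined with the constraint method used in [3] to derive the van Kampen–Flores theorem. Our contribution is to find the required configurations inside automata, and to match the resulting bounds by networks.

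## III Time-warping automata with bounded durations

Let $\mathcal A=(Q,\Sigma,\delta,q_0)$ be a deterministic automaton with $n\ge2$ states and $m\ge2$ symbols. A *transition* is a pair $e=(q,\sigma)$ with $\delta(q,\sigma)\ne q$, and $K$ is the number of transitions. We call $\mathcal A$ *stable* if $\delta(\delta(q,\sigma),\sigma)=\delta(q,\sigma)$ for all $q$ and $\sigma$, so that repeating a symbol has no effect.

In the time-warping extension of [7], every transition may be taken or postponed. We refine this by saying when postponement is allowed.

**Definition 1 (Possible states)** *Let $\sigma(1)\cdots\sigma(T)$ be an input string. Suppose that at each frame $t$ every transition $(q,\sigma(t))$ is declared* forbidden, optional *or* forced. *A* computation *is a sequence with*

$$q(0)=q_0,\qquad q(t)\in\{q(t-1),\ \delta(q(t-1),\sigma(t))\},$$

*which takes no forbidden transition and takes every forced transition leaving its current state. The set of all values of $q(t)$ is denoted $P(t)$.* ■

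The status of a transition will come from one of two sources. The first is partial knowledge of its duration.

**Definition 2 (Timing)** *A* timing *$I$ with horizon $D$ assigns to each transition an integer interval $[\alpha_e,\beta_e]\subseteq[1,D]$. Let $L(t)$ be the number of consecutive frames, ending at $t$, that carry the symbol $\sigma(t)$. The transition $e=(q,\sigma(t))$ is forbidden if $L(t)<\alpha_e$, forced if $L(t)\ge\beta_e$, and optional otherwise. We write $I\subseteq I'$ if each interval of $I$ lies in the corresponding interval of $I'$.* ■

The second source is corruption of the input.

**Definition 3 (Graded strings)** *In a* graded string *each frame is a pair $(\sigma,\tau)$, with* strength *$\tau\in[0,1]$. The transitions on $\sigma$ are forbidden if $\tau=0$, forced if $\tau=1$, and optional otherwise. A symbol written without a strength has strength 1.* ■

## IV Neural network model

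### A Networks with adjustable weights

A network has a weight vector $\theta\in\mathbb R^p$ and $d$ designated *coding neurons*. Their outputs after the string $v$ form a vector $\mathbf x(\theta,v)\in\mathbb R^d$. The reported state is $\gamma(\mathbf x(\theta,v))$, where the *readout* $\gamma:\mathbb R^d\to Q$ is any fixed function. Our only assumption on the architecture is the following.

**Hypothesis 1** *For each string $v$, the vector $\mathbf x(\theta,v)$ is continuous in $\theta$.*

This covers sigmoidal, rectified, gated and higher-order networks of any depth. All neurons may be designated as coding neurons, so a lower bound on $d$ also bounds the total size.

**Definition 4 (Injection)** *A weight vector* obeys *a timing if, after every string, the reported state is possible under that timing. An* injection *of $\mathcal A$ with horizon $D$ is a network together with a nonempty convex set $\Omega(I)\subseteq\mathbb R^p$ for each timing $I$, such that:*

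1. *every $\theta\in\Omega(I)$ obeys $I$;*
2. *$\Omega(I)\subseteq\Omega(I')$ whenever $I\subseteq I'$.* ■

The first condition says that learning inside the feasible region cannot destroy the rules. The second says that more knowledge is expressed by more constraints.

**Remark 1** The guarantee in [7] is that a transition is completed in finite time when the network starts from a properly coded state. Definition 4 asks for more, since the deadline $\beta_e$ must also be met after an earlier transition has been borderline. Theorem 3 shows what can be saved by asking for less.

### B Networks with frozen weights

**Definition 5 (Continuous machine)** *A* continuous machine *of dimension $d$ consists of a set $X\subseteq\mathbb R^d$, an initial point, continuous updates $F_\sigma:X\times[0,1]\to X$, and an arbitrary readout $\gamma:X\to Q$. Let $\dim_s\mathcal A$ be the least dimension of a machine that reports a possible state after every graded string for which $|P(t)|\le s$ at all times. We write $\dim\mathcal A=\dim_n\mathcal A$.* ■

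In a discrete-time network, the strength is the amplitude of an input. It can also be a duration. Suppose a continuous-time network $\dot{\mathbf x}=G(\mathbf x,\sigma)$, with $G$ Lipschitz in $\mathbf x$, implements a stable automaton. It must obey each symbol held for time $\Delta$, and may obey or ignore a briefer one. Its flow for time $\tau\Delta$ is then a continuous machine, so our lower bounds apply even though its inputs are boolean.

### C First-order networks and logic operators

Our constructions use the first-order model of [7]. Each neuron applies a sigmoid to an affine function of inputs and neuron outputs at the present and previous frames. The connections without delay form no cycle. We take $f(\xi)=1/(1+e^{-\xi})$, which differs from $\tanh(\xi/2)$ by an affine change. The input $u_\sigma(t)$ is the strength of $\sigma$ if it is the current symbol, and 0 otherwise.

Fix a margin $\kappa\in(0,1/8]$. An output is *low* if it is at most $\varepsilon$ and *high* if it is at least $1-\varepsilon$, where $\varepsilon$ will be as small as each construction requires. We write $\langle\xi\rangle=f(\lambda\xi)$, with the gain $\lambda$ chosen last, so that $\langle\xi\rangle$ is high for $\xi\ge\kappa$ and low for $\xi\le-\kappa$. The logic operators are

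$$\mathrm{AND}(y_1,\dots,y_k)=\Big\langle\sum_i y_i-k+\tfrac12\Big\rangle,\qquad \mathrm{OR}(y_1,\dots,y_k)=\Big\langle\sum_i y_i-\tfrac12\Big\rangle,$$

with $1-y$ as negation. For $k\varepsilon\le1/4$ they are correct on high and low inputs. Moreover, one low input makes AND low and one high input makes OR high, whatever the other inputs are.

Both constructions use a *clock*. With $O(m+\log D)$ operators, compare the present symbol with the previous one, and reset or increment a binary counter that saturates at $D$. A weighted sum $y(t)$ of its digits then satisfies

$$|y(t)-\min(L(t),D)|\le\kappa/2. \tag{1}$$

## V State representations

For $U\subseteq Q$ with $|U|\ge2$, let $\mathbb S(U)$ be the set of unit vectors $z\in\mathbb R^Q$ that vanish outside $U$ and have coordinate sum zero. It is a sphere of dimension $|U|-2$. Put $z^+=\{q:z_q>0\}$. The sets $z^+$ and $(-z)^+$ are nonempty and disjoint.

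**Lemma 1** *Let $g:\mathbb S(U)\to\mathbb R^d$ be continuous.*

1. *If $d\le|U|-2$, then $g(z)=g(-z)$ for some $z$.*
2. *If $d\le|U|-3$ and $|U|\le2s+1$, then $z$ can be chosen so that also $|z^+|\le s$ and $|(-z)^+|\le s$.*

**Proof.** See Appendix. ■

To use the lemma we must steer the automaton, continuously in $z$, so that every computation ends in $z^+$. The paths to $z^+$ pass through other states, and no computation may be left behind in one of them. We prevent this with thresholds that decrease along the paths.

Suppose all states are reachable. Choose a spanning tree of transitions, directed away from $q_0$. For $z\in\mathbb S(Q)$ and $q\in Q$, let

$$\mu_q(z)=\frac{\max\{z_r:\ r\text{ is }q\text{ or a descendant of }q\}}{\max_r z_r}.$$

If the tree transition $e$ leads from a state of depth $j$ to its child $c$, set

$$\tau_e(z)=\min\{1,\ \max\{0,\ 2^{j+1}\mu_c(z)-1\}\}. \tag{2}$$

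These functions are continuous. Call a state *open* if $\tau_e(z)>0$ for every transition on its tree path from $q_0$.

**Lemma 2** *Every open state $q$ has a* witness *$w(q)\in z^+$, which is either $q$ itself or is reached from $q$ by a tree path whose first transition has $\tau_e(z)=1$.*

**Proof.** See Appendix. ■

We can now state the main result.

**Theorem 1** *Let every state of $\mathcal A$ be reachable by at most $h$ transitions, and let $D>h$. (The choice $D=n$ always suffices.) Then every injection of $\mathcal A$ with horizon $D$ has at least $n-1$ coding neurons.*

**Proof.** See Appendix. ■

**Remark 2** The proof gives each tree transition a fast and a slow duration. It uses convexity only to obtain weights that depend continuously on the proportions $\tau_e$ in which the two are mixed. A training procedure can play the same part. Let $\tau_e$ be the weight given to the examples in which $e$ is fast, and run a fixed number of gradient steps on a smooth loss from a fixed starting point. The result is continuous in $\tau$. Hence, with fewer than $n-1$ coding neurons, some such training set yields a network that violates the timing spanned by its own examples.

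## VI Injection into a first-order network

### A An optimal state code

The first algorithm retains the exclusive coding of [7], but lets several state neurons remain active when a transition is borderline.

**Algorithm 1**

1. *Generate the clock.*
2. *For each transition $e=(q,\sigma)$, generate a gate $g_e$, with adjustable threshold $\theta_e$, and a neuron $R_e$:*
$$g_e(t)=\langle y(t)-\theta_e-D(1-u_\sigma(t))\rangle,\qquad R_e(t)=\langle x_q(t-1)+g_e(t)-\tfrac54\rangle.$$
3. *For each state $q$, generate*
$$S_q(t)=\Big\langle x_q(t-1)-\sum_{e\text{ leaving }q}g_e(t)-\tfrac14\Big\rangle,\qquad x_q(t)=\mathrm{OR}\big(S_q(t),\ R_e(t):e\text{ entering }q\big).$$
*Initially $x_{q_0}$ is high and the other $x_q$ are low.*
4. *Order the states. Report the first of the first $n-1$ states whose neuron is not low. If there is none, report the last state.*
5. *Let $\Omega(I)$ be the box*
$$\alpha_e-\tfrac34\le\theta_e\le\beta_e-\tfrac14. \tag{3}$$

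**Theorem 2** *For every automaton and horizon, Algorithm 1 yields an injection with $n-1$ coding neurons and $2n+2K+O(m+\log D)$ neurons in all. If the clock is removed and $g_e$ is replaced by $u_\sigma$, the network reports a possible state after every graded string.*

**Proof.** See Appendix. ■

### B A compact network that may miss a deadline

A binary code fails when a borderline gate leaves a register half overwritten. The second algorithm keeps two registers, and a continuous phase that says which of them can be trusted. A register is in danger only when the phase points firmly to the other one. The phase plays the role of the temporary states of [7]. The row and column addressing is a standard device of square-root constructions.

**Algorithm 2**

1. *Generate the clock, two registers $X^+,X^-$ of $b=\lceil\log_2n\rceil$ neurons each, and a neuron whose output $x$ defines the phase $\varphi=4x-2$. Number the states from 0. Initially both registers hold $q_0$ and $\varphi=1$. Report the content of $X^+$ if $\varphi\ge0$, and that of $X^-$ otherwise.*
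2. *For each register, generate a separate copy of the following block.*

   2.1 *Split the binary digits of the pair (register, current symbol) into two halves. Decode them by AND operators into $O(\sqrt{mn})$ exclusive signals $\mathrm{row}_i$ and $\mathrm{col}_j$.*

   2.2 *Generate the gate*
   $$g=\mathrm{OR}_i\ \mathrm{AND}\Big(\mathrm{row}_i,\ \Big\langle y-\sum_j\theta_{ij}\,\mathrm{col}_j\Big\rangle\Big).$$
   *If $(i,j)$ addresses a transition, $\theta_{ij}$ is adjustable subject to (3). Otherwise $\theta_{ij}=D+\frac12$.*

   2.3 *Let $k_{ij}$ be the next state for the address $(i,j)$, or 0 for an unused address. With a large constant $\Lambda$, generate*
   $$V_i=f\Big(\sum_j f^{-1}\big(2^{-b}(k_{ij}+\tfrac12)\big)\,\mathrm{col}_j-\Lambda(1-\mathrm{row}_i)\Big),$$
   $$N_l=\Big\langle2^b\sum_iV_i-\sum_{l'>l}2^{l'}N_{l'}-2^l\Big\rangle,\qquad l=b-1,\dots,0.$$

   *Denote the outputs of the two blocks by $g^\pm$ and $N^\pm$.*
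3. *Define*
$$r=\begin{cases}(1+3g^+)\min(2\varphi,1)&\varphi\ge0,\\ (1+3g^-)\max(2\varphi,-1)&\varphi\le0.\end{cases}$$
*Let $Z$ be the odd function with $Z(r)=\min(r,1,3-r)$ on $[0,4]$. Generate a hidden layer that supplies a signal $\tilde r$ within $1/4$ of $r$, and sets the new phase within $1/4$ of $Z(r)$.*
4. *Generate $W^-=\langle\tilde r-\frac32\rangle$ and $W^+=\langle-\tilde r-\frac32\rangle$. Update each digit by*
$$X^\pm_l\leftarrow\mathrm{OR}\big(\mathrm{AND}(X^\pm_l,1-W^\pm),\ \mathrm{AND}(N^\mp_l,W^\pm)\big).$$

Affine combinations of sigmoidal neurons approximate any continuous function uniformly on a cube [5]. Step 3 applies this to $r$ and to $f^{-1}((Z(r)+2)/4)$. These are fixed functions of three variables, so the layer has constant size.

**Theorem 3** *Algorithm 2 yields a network with $2\lceil\log_2n\rceil+1$ coding neurons and $O(\sqrt{mn}+m+\log D)$ neurons in all, independently of $\kappa$. For every timing $I$ and all weights satisfying (3):*

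1. *the reported state is reached by a computation that takes no forbidden transition, although it may postpone forced ones;*
2. *the weights obey $I$ if every adjustable threshold is at distance at least $2\kappa$ from the integers.*

**Proof.** See Appendix. ■

There are $2K$ adjustable thresholds, so the second statement covers all but a fraction $8K\kappa$ of the box. Theorem 1 says that no redesign can remove this exceptional set without raising the number of coding neurons to $n-1$.

### C Network complexity

| Guarantee | Coding neurons | All neurons |
|---|---|---|
| One weight vector, boolean inputs [9],[10] | $\lceil\log_2n\rceil$ | $O(\sqrt n)$ |
| No illegal transition for any feasible weights; deadlines met for nearly all | $2\lceil\log_2n\rceil+1$ | $O(\sqrt n)$ |
| All rules and deadlines, for all feasible weights | exactly $n-1$ | $\Theta(n)$ |

Table 1: Sizes for a fixed alphabet and $D=n$. The last row holds for every automaton with $n$ reachable states.

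## VII Corrupted inputs

We now freeze the weights and let the input be graded. Say that $\mathcal A$ has *private symbols* if it has a spanning tree, directed away from $q_0$, in which the symbol of each transition moves no other state. Any transition graph with all states reachable can be labelled in this way.

**Theorem 4** *For every automaton with $n$ states and every $s\ge1$,*

$$\dim_s\mathcal A\le\begin{cases}\min(2s-1,\ n-2)&\text{if }s\le n-2,\\ n-1&\text{if }s\ge n-1.\end{cases}$$

*Equality holds whenever $\mathcal A$ has private symbols.*

**Proof.** See Appendix. ■

Thus one real variable suffices for clean inputs. Each further state that may be possible at the same time costs two more variables, until the dimension saturates.

Large dimension does not require a large alphabet or a specially designed automaton. In a stable automaton, each symbol has a set of fixed states and sends every other state into that set. We consider two natural distributions on such automata.

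**Theorem 5** *Fix $m\ge5$. There is a constant $c>0$ such that, with probability tending to 1 as $n\to\infty$, the following hold for a suitable choice of the initial state.*

1. *If $\delta$ is uniform among the stable automata in which every symbol fixes $\lfloor n/2\rfloor$ states, then $\dim\mathcal A\ge cn$.*
2. *If $\delta$ is uniform among all stable automata, then $\dim\mathcal A\ge cn/(\ln n)^5$.*

**Proof.** See Appendix. ■

## VIII Two examples

One might suspect that these bounds arise only because the network must name a state. Let $F\subseteq Q$ be a set of accepting states. An *acceptor* is a continuous machine with a binary readout. It must accept a graded string when all possible final states lie in $F$, and reject it when none does. In every other case it may answer freely.

The first example is a *lock* with $n-1$ users. It has a free state $q_0$, which is the only accepting state, and one state $i$ for each user. The symbol $a_i$ moves $q_0$ to $i$, and the symbol $b_i$ moves $i$ to $q_0$.

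The second example is a *timer* over the symbols $a,b,c$, with $n=2r+3$ states and $r\ge2$. The states are $0,1,\dots,2r$, *yes* and *no*. It starts in 0 and accepts only in *yes*. Its transitions are:

| Symbol | Transitions |
|---|---|
| $a$ | $0\to1$ and $2r\to$ *yes* |
| $b$ | $i\to i+1$ for odd $i$ |
| $c$ | $i\to i+1$ for even $i$ with $2\le i<2r$, and $2r\to$ *no* |

The first $a$ starts a count of the alternations of $b$ and $c$. The string is accepted if another $a$ arrives when the count expires. Both automata are stable.

**Theorem 6** *The least dimension of an acceptor for the lock is $n-1$. Every acceptor for the timer has dimension at least $(n-5)/2$.*

**Proof.** See Appendix. ■

A threshold network can round each strength to 0 or 1 and run the timer with a binary counter, using $O(\log n)$ neurons in all. On boolean inputs, steep sigmoids could replace its neurons one for one. On graded inputs, every continuous replacement is exponentially larger.

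## IX Conclusions

The exclusive state coding of [7] is optimal, up to one neuron, for injecting rules and duration bounds by nested convex constraints. This holds for every automaton and every continuous architecture. Distributed codes become available as soon as the network may miss a deadline for a few borderline weights. With frozen weights, the dimension needed in the worst case is set by the number of states that the input leaves possible.

The lower bounds concern worst-case guarantees, and Theorem 3 shows that violations can be made rare. Theorem 1 also relies on the state coding being fixed while the weights change. Two questions remain open: the cost of an injection that need only accept or reject, and a formula for $\dim\mathcal A$ when symbols are shared among transitions in an arbitrary way.

## Appendix

### Proof of Lemma 1

The Borsuk–Ulam theorem states that a continuous map from the $k$-sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points [13]. This gives the first statement.

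For the second, let $\psi(z)$ be the $(s+1)$-th largest of the numbers $\max(z_q,0)$, or 0 if $n\le s$. This function is continuous, and it vanishes exactly when $|z^+|\le s$. The first statement, applied to $(g,\psi)$, gives $z$ with $g(z)=g(-z)$ and $\psi(z)=\psi(-z)$. One of the disjoint subsets $z^+$ and $(-z)^+$ of $U$ has at most $s$ elements. Hence both values of $\psi$ are zero. ■

### Proof of Lemma 2

An open state $q$ of depth $j$ satisfies $\mu_q\ge2^{-j}$. For $j=0$ this holds because $\mu_{q_0}=1$. For $j>0$ it follows from (2), because the transition entering $q$ has $\tau_e>0$.

Let $w(q)$ attain the maximum in the numerator of $\mu_q$. Then $w(q)\in z^+$. If $w(q)\ne q$, let $c$ be the child of $q$ on the path to $w(q)$. We have $\mu_c=\mu_q\ge2^{-j}$, so (2) gives $\tau_e=1$ for the transition from $q$ to $c$. ■

### Proof of Theorem 1

Choose a spanning tree of height at most $h$, and let $E$ be its set of transitions. Put $L_j=h-j$ for $0\le j<h$.

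*A family of timings.* For $\tau\in[0,1]^E$, define $I(\tau)$ as follows. A transition outside $E$ receives the interval $[D,D]$. A transition $e\in E$ leaving a state of depth $j$ receives

$$[L_j,L_j]\ \text{ if }\tau_e=1,\qquad [D,D]\ \text{ if }\tau_e=0,\qquad [L_j,D]\ \text{ otherwise.}$$

*A continuous choice of weights.* For each vertex $c\in\{0,1\}^E$, choose $\theta^c\in\Omega(I(c))$. Set

$$\theta(\tau)=\sum_c\Big(\prod_{e:\,c_e=1}\tau_e\prod_{e:\,c_e=0}(1-\tau_e)\Big)\theta^c.$$

This is a convex combination, continuous in $\tau$. A vertex with positive coefficient agrees with $\tau$ wherever $\tau_e\in\{0,1\}$, so it satisfies $I(c)\subseteq I(\tau)$. By nesting and convexity, $\theta(\tau)\in\Omega(I(\tau))$. Thus $\theta(\tau)$ obeys $I(\tau)$.

*A test string.* Write $\Sigma=\{\sigma_1,\dots,\sigma_m\}$, and let

$$v=v_0v_1\cdots v_{h-1},\qquad v_j=\sigma_1^{L_j}\sigma_2^{L_j}\cdots\sigma_m^{L_j}.$$

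Since $m\ge2$, consecutive runs carry different symbols. We claim that under $I(\tau(z))$ every computation on $v$ ends in $z^+$.

Throughout $v$ we have $L(t)\le h<D$. A computation therefore uses only tree transitions with $\tau_e(z)>0$. Its final state $q$ is open, and it never returns to a state it has left. Let $j$ be the depth of $q$, and suppose $q\notin z^+$. By Lemma 2, some tree transition $e=(q,\sigma)$ has $\tau_e(z)=1$. In particular $j<h$.

If $j>0$, the transition entering $q$ has lower bound at least $L_{j-1}>L_j$. It is therefore forbidden from the start of $v_j$ onward. So, for any $j$, the computation is already in $q$ when $v_j$ begins, and stays there to the end. But at the last frame of the run $\sigma^{L_j}$ in $v_j$, the transition $e$ is forced. This contradiction proves the claim.

*Conclusion.* The map $g(z)=\mathbf x(\theta(\tau(z)),v)$ is continuous on $\mathbb S(Q)$, and $\gamma(g(z))\in z^+$ for every $z$. If $d\le n-2$, Lemma 1 gives $z$ with $g(z)=g(-z)$. The state reported at that point would lie in both $z^+$ and $(-z)^+$, which is impossible. ■

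### Proof of Theorem 2

By (1) and (3), the gate $g_e$ is high when $e$ is forced. It is low when $e$ is forbidden or does not carry the current symbol. On graded strings, $u_\sigma$ has the same two properties. We prove by induction on $t$ that:

(i) $x_q(t)$ is low for every $q\notin P(t)$;

(ii) some $x_q(t)$ is high.

Both hold at $t=0$. For the inductive step of (i), let $q\notin P(t)$. Either $q\notin P(t-1)$, or a forced transition leaves $q$. In both cases the argument of $S_q$ is at most $\varepsilon-\frac14$. For each transition $e$ entering $q$, either its origin is outside $P(t-1)$ or $g_e$ is low. So the argument of $R_e$ is also at most $\varepsilon-\frac14$. All inputs of $x_q(t)$ are low, which proves (i).

For (ii), let $x_q(t-1)$ be high. If some $e$ leaving $q$ has $g_e\ge\frac12$, the argument of $R_e$ is at least $\frac14-\varepsilon$, and the neuron of its destination becomes high. Otherwise all gates leaving $q$ are below $\frac12$, and all but at most one are low. The argument of $S_q$ is then at least $\frac14-(m+1)\varepsilon$, and $x_q(t)$ is high.

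By (i), a state whose neuron is not low is possible. If the first $n-1$ neurons are low, the last is high by (ii), so the last state is possible. The readout is therefore correct. The boxes (3) are nonempty and nested, and the actual biases are affine functions of the $\theta_e$. ■

### Proof of Theorem 3

The size bound follows by counting the neurons in each step.

*The blocks.* Suppose the neurons of a register are all high or low and spell a state $q$. Exactly one row and one column are then high, and the others are low. Choose $\Lambda$ large and then $\varepsilon$ small, so that $2^b\sum_iV_i$ is within $\frac14$ of $\delta(q,\sigma)+\frac12$. Proceeding from $l=b-1$ downward, the argument of $N_l$ is within $\frac14+2^b\varepsilon$ of its ideal value, which is a half-integer. Hence $N$ spells $\delta(q,\sigma)$.

For small $\varepsilon$, the argument of the threshold neuron in the selected row is within $\kappa$ of $\min(L(t),D)-\theta_{ij}$, where $(i,j)$ is the selected address. So $g$ is high for a forced transition, and low for a forbidden transition or a self-loop. It is either high or low whenever $\theta_{ij}$ is at distance at least $2\kappa$ from the integers.

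*First statement.* Let $P^\circ(t)$ be the set of possible states when all forced transitions are made optional. These sets increase with $t$. Call a register *valid* if its neurons are all high or low and spell a state in $P^\circ(t)$. We show by induction that

$$X^+\text{ is valid if }\varphi>-\tfrac12,\qquad X^-\text{ is valid if }\varphi<\tfrac12.$$

This holds initially. By symmetry, assume that the old phase is nonnegative. Then $X^+$ is valid and $r\ge0$. So $W^+$ is low, and $X^+$ keeps its content and remains valid. There are three cases for $X^-$.

- If $r<1$, the old phase is below $\frac12$, so $X^-$ is valid. Also $W^-$ is low, so its content is kept.
- If $1\le r\le2$, then $Z(r)=1$ and the new phase is at least $\frac34$. Nothing is required of $X^-$.
- If $r>2$, then $g^+>\frac13$, so the transition leaving the state in $X^+$ is not forbidden. Also $W^-$ is high, so $X^-$ receives the destination of that transition and is valid.

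This completes the induction. The readout always selects a valid register.

*Second statement.* We show by induction that $|\varphi|\ge\frac12$ and that the reported states form a computation under $I$. By symmetry let $\varphi\ge\frac12$, so that $r=1+3g^+$. Under the hypothesis, $g^+$ is low or high.

If $g^+$ is low, no transition from the reported state is forced. We have $1\le r\le2$, the new phase is at least $\frac34$, and the reported state is unchanged.

If $g^+$ is high, the transition is not forbidden. We have $r\ge4-3\varepsilon$, and the new phase is at most $-\frac34+3\varepsilon\le-\frac12$. The network reports $X^-$, which now holds the destination. ■

### Proof of Theorem 4

*Upper bounds.* For a probability vector $\pi$ on $Q$, let $\pi^\sigma$ be its image under $q\mapsto\delta(q,\sigma)$. Start from the unit mass at $q_0$, and update by

$$\pi\leftarrow(1-\tau)\pi+\tau\pi^\sigma. \tag{4}$$

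The support of $\pi$ is always $P(t)$. Reporting any state in the support gives a machine of dimension $n-1$.

Let $Y$ be the compact set of probability vectors with at most $s$ nonzero entries. Suppose $\iota:Y\to\mathbb R^d$ is continuous and injective, and hence a homeomorphism onto its image. For each $\sigma$, the pairs $(\pi,\tau)\in Y\times[0,1]$ whose update lies in $Y$ form a compact set. Transport (4) to the image of this set under $\iota$, and extend it to $\mathbb R^d\times[0,1]$ by the Tietze extension theorem. This shows that $\dim_s\mathcal A\le d$.

Number the states $1,\dots,n$. The moments $\sum_q\pi_q\,q^k$, for $1\le k\le2s-1$, define such a map $\iota$. Indeed, if two vectors of $Y$ have the same moments, their difference has at most $2s$ nonzero entries and vanishing moments of orders $0,\dots,2s-1$. It is zero by the Vandermonde determinant.

If $s\le n-2$, the set $Y$ lies in the boundary of the simplex, which is an $(n-2)$-sphere, and misses the centre of each facet. Stereographic projection embeds it in $\mathbb R^{n-2}$.

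*Lower bounds.* Take the spanning tree with private symbols. Present its symbols once each, in order of nondecreasing depth, with the strengths (2). The final machine state $g(z)$ is continuous in $z$.

Let $q$ be possible at some time. Then $q$ is open. Its incoming transition, if it has one, precedes its outgoing ones, so none of its outgoing transitions presented so far has strength 1. By Lemma 2, the witness $w(q)$ is either $q$ or lies beyond an outgoing transition not yet presented.

It follows that $q$ is the last state on the tree path to $w(q)$ that can be reached by transitions already presented. So $q\mapsto w(q)$ is injective on $P(t)$, and $|P(t)|\le|z^+|$ at all times. At the end of the string $w(q)=q$, so every possible final state lies in $z^+$.

If $s\ge n-1$, all these strings satisfy $|P(t)|\le s$. The first part of Lemma 1 then excludes $d\le n-2$, as in Theorem 1. If $s\le n-2$, choose $U$ with $|U|=\min(n,2s+1)$. The second part of Lemma 1 excludes $d\le|U|-3$, so $d\ge\min(n-2,2s-1)$. ■

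### Proof of Theorem 5

Choose a symbol $a$ and a set $\Gamma$ of four other symbols. A *sink* is a state fixed by all five. A *source* is a state fixed by $\Gamma$ and moved by $a$.

*Step 1: reachable sinks force dimension.* Let $q_0$ be a source. Suppose that strings $v_1,\dots,v_r$ over $\Gamma$ lead from $\delta(q_0,a)$ to distinct sinks $t_1,\dots,t_r$. For $z\in\mathbb S(\{t_1,\dots,t_r\})$, put

$$\tau_i(z)=\max(z_{t_i},0)\big/\max_qz_q, \tag{5}$$

and present $(a,\tau_1)v_1\cdots(a,\tau_r)v_r$. A computation waits in $q_0$ until it takes some $a$ with $\tau_i>0$, and it must do so because some $\tau_i$ equals 1. It then reaches $t_i\in z^+$ and stays there. Lemma 1 gives $\dim\mathcal A\ge r-1$.

*Step 2: many sinks are reachable.* Let $Q_\sigma$ be the set of states fixed by $\sigma$. Condition on the five sizes, and assume $pn\le|Q_\sigma|\le n/2$, where $p\ge1/(6\ln n)$. The sets are then independent and uniform. Given the sets, the targets of the transitions on $\sigma$ are independent and uniform in $Q_\sigma$.

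Classify the states by which of the five symbols fix them. By Hoeffding's inequality for sampling without replacement, with probability tending to 1 each of the 32 classes has size within $O(\sqrt{n\ln n})$ of its expectation. Every expectation is at least $p^5n$. Fix sets with this property.

The *degree* of a state is the number of symbols of $\Gamma$ that move it. In each $Q_\sigma$ the mean degree is at least $\frac32-o(1)$, and the proportion of sinks is at least $(1-o(1))p^4$. There are more than $\sqrt n+1$ sources.

Explore the automaton for $M=\lfloor pn/50\rfloor$ steps, keeping a list of pending transitions, initially empty. At each step, remove one pending transition and reveal its target. If none is pending, *restart* by revealing $\delta(q,a)$ for an unused source $q$. (Should the sources run out, draw a uniform element of $Q_a$ instead.) When the target is new, mark it visited and add its transitions on $\Gamma$ to the list.

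Let $Y_t$ be the total degree of the visited states after $t$ steps, minus $t$. At least $Y_t$ transitions are pending. Each revealed target is uniform in some $Q_\sigma$, of which at most $1/50$ has been visited. The increments of $Y_t$ therefore lie in $[-1,3]$ and have conditional mean at least

$$\tfrac32-\tfrac4{50}-1-o(1)\ge\tfrac14.$$

By Azuma's inequality and a union bound, with probability tending to 1 we have $Y_t>0$ for all $t\in[\sqrt n,M]$. The last restart then occurs within the first $\sqrt n+1$ steps, and uses an actual source $q_0$. Every state first visited afterwards is reachable from $\delta(q_0,a)$ by a string over $\Gamma$.

While fewer than half of the sinks have been visited, each step finds a new sink with probability at least $p^4/3$. Comparison with a binomial variable shows that at least $p^5n/200$ sinks are visited, with probability tending to 1. Discard those found before the last restart. Step 1 gives $\dim\mathcal A\ge p^5n/300$ for large $n$. Taking $p=\lfloor n/2\rfloor/n$ proves the first statement.

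*Step 3: the uniform distribution.* A symbol has $\binom nk k^{n-k}$ stable actions with $k$ fixed states. The logarithm of this number is:

- at least $n\ln(n/\ln n)-(1+o(1))n$ for $k=\lceil n/\ln n\rceil$;
- at most $n\ln(n/\ln n)-n\ln3$ for $k<n/(6\ln n)$;
- at most $n\ln2+\frac n2\ln n$ for $k>n/2$.

Since $\ln3>1$, all five sizes lie in $[n/(6\ln n),\,n/2]$ with probability tending to 1. Step 2 with $p=1/(6\ln n)$ proves the second statement. ■

### Proof of Theorem 6

*The lock.* Theorem 4 gives an acceptor of dimension $n-1$. Suppose there is one with $d\le n-2$. The symbols $a_i$ are private. So the proof of Theorem 4 supplies two graded strings that lead to the same machine state and have disjoint sets $P,P'$ of possible states. We may assume $q_0\notin P'$. Append to both strings the symbols $b_i$ for all users $i\in P$. This maps $P$ to $\{q_0\}$ and leaves $P'$ unchanged. The first string must now be accepted and the second rejected, although the machine is in the same state after both.

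*The timer.* Let $t_i=2(r-i)+1$ for $1\le i\le r$. With the strengths (5), present

$$(a,\tau_1)\,bc\,(a,\tau_2)\,bc\cdots bc\,(a,\tau_r).$$

Every computation leaves 0 at some $a$ with $\tau_i>0$. It is in an odd state at each later $a$, and advances by two at each later $bc$. So it ends in $t_i\in z^+$.

If $d\le r-2$, Lemma 1 gives $z$ for which the strings of $z$ and $-z$ lead to the same machine state. Append $v_1\cdots v_r$ to both, where $v_i=bac$ if $t_i\in z^+$, and $v_i=bc$ otherwise. Starting from $t_i$, the automaton first reaches $2r$ at the $b$ of $v_i$. It then moves to *yes* if $t_i\in z^+$, and to *no* otherwise. The string of $z$ must therefore be accepted and that of $-z$ rejected, a contradiction. Hence $d\ge r-1=(n-5)/2$. ■
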